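# Near-Optimal Rates for Homeomorphic Projected Gradient Descent when Either the Objective or the Convex Set Is Non-smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex program can be solved in non-convex coordinates, by writing $x=\psi(z)$ for a homeomorphism $\psi$ and running projected gradient descent in $z$. Hom-PGD does this with a gauge mapping, and policy gradient does it implicitly. For non-smooth or noisy objectives, the general guarantee has been $\tilde{\mathcal O}(\epsilon^{-3})$ iterations. The analysis of Hom-PGD also excludes sets with corners. We show that the unmodified iteration needs only $\tilde{\mathcal O}(\epsilon^{-2})$ steps in two settings.

In the first, $\psi$ is a bi-Lipschitz map between compact convex sets with a Lipschitz Jacobian, the objective is any convex function, and stochastic subgradients are unbiased and bounded. The bound then holds for the last iterate with high probability. For a $\nu$-Hölder Jacobian it becomes $\tilde{\mathcal O}(\epsilon^{-1-1/\nu})$, which is tight for constant step-sizes.

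In the second, $\psi$ is the exact gauge mapping of an arbitrary convex body, the objective is smooth and convex, gradients are exact, and the initial point is prescribed. The bound then depends on the body only through its inner and outer radii.

The exponent $2$ is optimal in both settings (in the second, among span methods). The settings cannot be merged: with a non-smooth objective on a square, Hom-PGD can cycle at constant error for arbitrarily small step-sizes.

## 1 Introduction

We study convex minimization after a nonlinear change of variables. Liu, Liang and Chen [LLC25] use such a change deliberately. Their method, Hom-PGD, maps the unit ball onto the feasible set, so that projections become trivial. In reinforcement learning and revenue management, the change of variables is imposed by the model and unknown to the algorithm. That situation is called *hidden convexity* [FHH24].

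Convex rates survive when the objective and the map are smooth and the gradients are exact. Beyond this case, the theory has two gaps. For non-smooth or noisy objectives, the known general bounds are of order $\epsilon^{-3}$, against $\epsilon^{-2}$ in convex optimization. Moreover, the assumptions of [LLC25] force the feasible set to have a smooth boundary, which rules out polytopes and typical spectrahedra.

**Table 1:** Iterations needed for error $\epsilon$, up to logarithmic factors.

| Reference | Objective | Homeomorphism | Oracle | Iterations |
|---|---|---|---|---|
| [LLC25] | smooth, non-degenerate minimizer | Lipschitz Jacobian | exact | $\epsilon^{-1}$ |
| [FHH24] | weakly convex in $z$ | Lipschitz inverse | stochastic | $\epsilon^{-3}$ (Moreau envelope) |
| [FHLW25] | weakly convex in $z$ | Lipschitz inverse | exact | $\epsilon^{-3}$ |
| [BKP+26] | online losses | Hessian-compatible | exact | $\epsilon^{-2}$ (average regret) |
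| [TPKO26] | smooth | locally near-affine | stochastic | $\epsilon^{-2}$ |
| **Theorem 1** | any convex | Lipschitz Jacobian | stochastic, bounded | $\epsilon^{-2}$ |
| **Theorem 1** | any convex | $\nu$-Hölder Jacobian | stochastic, bounded | $\epsilon^{-1-1/\nu}$ |
| **Theorem 2** | smooth convex | exact gauge of any convex body | exact | $\epsilon^{-2}$ |

These gaps lead to the following question.

*Once smoothness is lost, does gradient descent pay a polynomial price for working in the wrong coordinates?*

Our contributions are as follows.

▷ In Sec. 4.2.1, we show that it pays none when the Jacobian is Lipschitz and the stochastic subgradients are bounded. The proof views the regret as a line integral along the trajectory and estimates it scale by scale.

▷ In Sec. 4.2.2, we show that for smooth convex objectives, Hom-PGD with the exact gauge mapping converges on every convex body. No smoothing or non-degeneracy is needed.

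▷ In Sec. 4.3, we give matching lower bounds and show that the method can fail when both the objective and the set are non-smooth.

▷ In Sec. 5, we deduce an $\tilde{\mathcal O}(\epsilon^{-2})$ sample bound for plain projected policy gradient in finite Markov decision processes with a full-support initial distribution.

Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Statement

Let $\mathcal K,\mathcal Z\subset\mathbb R^n$ be convex bodies, that is, compact convex sets with non-empty interior. Let $f:\mathbb R^n\to\mathbb R$ be convex and let $\psi:\mathcal Z\to\mathcal K$ be a homeomorphism. The problems

$$\min_{x\in\mathcal K} f(x)\quad(\mathbf P),\qquad\qquad \min_{z\in\mathcal Z} h(z):=f(\psi(z))\quad(\mathbf H)$$

have the same optimal value $f^*$. We fix minimizers $x^*=\psi(z^*)$ and write $a_\pm=\max\{\pm a,0\}$.

**Open Issues:** The classical $\epsilon^{-2}$ proof shows that $\|z-z^*\|^2$ decreases on average, which can be false for $\mathbf H$. Existing general analyses use a Moreau envelope in its place. That argument needs step-size $\epsilon^2$, where the convex one uses $\epsilon$. It also needs $h$ to be weakly convex, which can fail for Hölder Jacobians and for gauge mappings.

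## 3 Homeomorphic Optimization Approach

### 3.1 Algorithm Overview

We analyze the iteration of [LLC25] with a constant step-size $\alpha>0$:

$$z_{t+1}=\Pi_{\mathcal Z}(z_t-\alpha\xi_t),\qquad x_t=\psi(z_t).\tag{1}$$

Here $\xi_t$ is the chain-rule subgradient of $h$ at $z_t$, or an unbiased estimate of it.

### 3.2 The Exact Gauge Mapping

Suppose $\mathcal B(0,r_i)\subseteq\mathcal K\subseteq\mathcal B(0,r_o)$, and put $\kappa=r_o/r_i$. Let $\gamma$ be the gauge function of $\mathcal K$. The gauge mapping $\psi(z)=\|z\|z/\gamma(z)$, with $\psi(0)=0$, sends the unit ball $\mathcal B$ onto $\mathcal K$. Its Lipschitz constant is at most $2r_o+r_o^2/r_i$, and that of its inverse is at most $2/r_i$ [LLC25, Prop. 3.3]. By homogeneity, both bounds hold on all of $\mathbb R^n$.

For $z\ne0$, write

$$r=\|z\|,\quad u=z/r,\quad \rho=1/\gamma(u),\quad x=\rho z,\quad s=\nabla f(x),\quad \sigma=\rho\langle s,u\rangle .$$

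Take any $g\in\partial\gamma(z)$. The chain rule, with $g$ in place of $\nabla\gamma$, gives the direction

$$\xi=\sigma u+\xi^\perp,\qquad \xi^\perp=\rho(s-\sigma g).\tag{2}$$

Since $\langle g,u\rangle=1/\rho$, the vector $\xi^\perp$ is orthogonal to $u$. The step points inward exactly when $\sigma>0$.

## 4 Performance Analysis

**General Assumptions.** A *modulus* is a continuous, concave, non-decreasing function $\omega$ with $\omega(0)=0$. We work in one of two settings.

**Setting A (differentiable map).** The map $\psi$ is $C^1$, with Jacobian $J$, and for some modulus $\omega$,

$$\kappa_1\|z-z'\|\le\|\psi(z)-\psi(z')\|\le\kappa_2\|z-z'\|,\qquad \|J(z)-J(z')\|\le\omega(\|z-z'\|).$$

The oracle satisfies $\|\xi_t\|\le G$. Its conditional mean given the past is $\bar\xi_t=J(z_t)^\top s_t$ for some $s_t\in\partial f(x_t)$. We set $D=\operatorname{diam}(\mathcal K)/\kappa_1$.

**Setting B (arbitrary set).** The map $\psi$ is the gauge mapping, $\mathcal Z=\mathcal B$, and $f$ is $L$-smooth on $\mathbb R^n$. The direction $\xi_t$ is given by (2), with any choice of $g$. We set $\Gamma=Lr_o^2+\|\nabla f(0)\|r_o$. We assume $\nabla f(0)\neq0$, since otherwise $0$ is optimal.

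### 4.1 Landscape Analysis

In Setting A, the role of the vector $z-y$ is played by

$$V(z,y)=J(z)^{-1}\big(\psi(z)-\psi(y)\big).$$

Let $W(z,y)=V(z,y)-(z-y)$ be the difference between the two.

**Lemma 4.1.** *In Setting A, $\operatorname{diam}\mathcal Z\le D$ and $\|V\|\le D$. Moreover, for $z,z',y\in\mathcal Z$:*

1. *$h(z)-h(y)\le\langle J(z)^\top s,V(z,y)\rangle$ for every $s\in\partial f(\psi(z))$.*
2. *$\langle \mathbf n,V(z,y)\rangle\ge0$ for every outward normal $\mathbf n$ of $\mathcal Z$ at $z$.*
3. *If $z$ and $z'$ are within distance $R$ of $y$, then $\|W(z,y)-W(z',y)\|\le3\kappa_2\kappa_1^{-2}R\,\omega(\|z-z'\|)$.*

*Proof.* The first two bounds follow from the lower Lipschitz bound, which also gives $\|J^{-1}\|\le1/\kappa_1$. Item 1 is the convexity of $f$. For item 2, the curve $\tau\mapsto\psi^{-1}((1-\tau)\psi(z)+\tau\psi(y))$ stays in $\mathcal Z$ and has initial velocity $-V(z,y)$. For item 3,

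$$W(z,y)-W(z',y)=J(z)^{-1}\Big[\psi(z)-\psi(z')-J(z)(z-z')+\big(J(z')-J(z)\big)V(z',y)\Big].$$

The bracket has norm at most $(2R+\kappa_2R/\kappa_1)\,\omega(\|z-z'\|)$. ∎

In Setting B, the field $V$ can be discontinuous, but only its radial component jumps.

**Lemma 4.2.** *In Setting B, for $z\in\mathcal B\setminus\{0\}$ and $y\in\mathcal K$,*

$$f(x)-f(y)\le-\langle\xi^\perp,y\rangle/\rho+(1-r)\sigma_-+2\kappa\sigma_+ .$$

*Proof.* By (2) and $\langle s,x\rangle=r\sigma$, we have $\langle s,x-y\rangle=-\langle\xi^\perp,y\rangle/\rho+\sigma(r-\langle g,y\rangle)$. Now use convexity and $-\kappa\le\langle g,y\rangle\le1$. ∎

### 4.2 Convergence Analysis

#### 4.2.1 Non-smooth and Stochastic Objectives

**Theorem 1.** *In Setting A, let $z_0\in\mathcal Z$, $\alpha>0$, $T\ge1$ and $\beta\in(0,1)$. Put $\ell=\log((T+2)^2/\beta)$. With probability at least $1-\beta$,*

$$f(x_T)-f^*\le C\left[\frac{D^2}{\alpha T}+\ell^4\Big(\alpha G^2+\frac{\kappa_2}{\kappa_1^2}\,GD\,\omega(\alpha G)\Big)\right],$$

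*where $C$ is an absolute constant. In particular:*

1. *If $J$ is $L_\psi$-Lipschitz, put $\Lambda=1+3\kappa_2L_\psi D/\kappa_1^2$. The step-size $\alpha=D/(G\ell^2\sqrt{\Lambda T})$ gives error $\mathcal O\big(GD\ell^2\sqrt{\Lambda/T}\big)$.*
2. *If $J$ is $\nu$-Hölder with $0<\nu\le1$, the step-size $\alpha=T^{-1/(1+\nu)}$ gives error $\tilde{\mathcal O}(T^{-\nu/(1+\nu)})$.*

*Proof Intuition.* By Lemma 4.1, the regret is at most a discrete line integral of $V(\cdot,z^*)$ along the trajectory. This field need not be a gradient, so loops in the trajectory contribute to the integral. However, a trajectory that makes no progress spreads only diffusively, by about $\sqrt k$ in $k$ steps. Along such a path, the loops at each dyadic time scale cost about as much as the usual discretization error, and there are only $\log T$ scales. The diffusive bound itself relies on the same integral estimate, so we prove the two together by induction. See Appendix B.

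**Remark.** The iteration never evaluates $\psi$ or $J$ separately from $\xi_t$. The theorem therefore applies when the homeomorphism is unknown.

#### 4.2.2 Arbitrary Convex Bodies

**Theorem 2.** *There is a constant $C_\kappa$, bounded by a polynomial in $\kappa$, with the following property. In Setting B, start from $x_0=-(r_ir_o/\Gamma)\nabla f(0)$ and take $0<\alpha\le1/(C_\kappa\Gamma)$. Then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\big(f(x_t)-f^*\big)\le C_\kappa\Big(\frac{\log(3T)}{\alpha T}+\alpha\Gamma^2\Big).$$

*For a suitable $\alpha$, the average of $x_0,\dots,x_{T-1}$ is therefore feasible and has error at most $\operatorname{poly}(\kappa)\,\Gamma\sqrt{\log(3T)/T}$.*

*Proof Intuition.* Lemma 4.2 bounds the regret by the total inward motion. Where the step points inward, the kinks of $h$ are concave, and $h$ itself decreases. Where it points outward, the kinks are convex, and a Moreau envelope almost decreases. We interpolate between these two functions. The logarithm of the resulting potential controls the inward motion. See Appendix C.

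### 4.3 Complexity Analysis

**Per-iteration cost.** By (2), a step in Setting B uses one gradient of $f$, one value and one subgradient of $\gamma$, and $\mathcal O(n)$ further operations. For a polytope $\{Ax\le\mathbf 1\}$, the gauge costs one product with $A$. For a spectrahedron, it costs one extreme eigenpair.

**Number of iterations.** Setting A contains ordinary stochastic convex optimization, where every algorithm has worst-case error $\Omega(GD/\sqrt T)$ [NY83]. Thus Theorem 1(1) is optimal in $T$ up to logarithms. The other bounds are sharp in the following sense.

**Theorem 3.**

1. *Let $\omega\le1$ be a modulus, $\alpha>0$ and $T\ge1$. There is a noiseless instance of Setting A on the unit disc, with $G,D,\kappa_2,1/\kappa_1\le4$, on which $x_0,\dots,x_T$ all have error at least $c\min\{1,\frac1{\alpha T}+\alpha+\omega(\alpha)\}$. Here $c>0$ is absolute.*
2. *For every $T$, there is an instance of Setting B in dimension $T+2$, with linear $f$, $\kappa\le3$ and $\Gamma=2$, and a choice of subgradients, with the following property. Suppose each point of a method lies in the span of $\nabla f$ and the subgradients of $\gamma$ at its earlier points. Then every feasible point it produces within $T$ steps has error at least $1/(2\sqrt{T+1})$. This includes the method of Theorem 2.*
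3. *Let $\mathcal K$ be the unit $\ell_1$-ball in $\mathbb R^2$. For every sufficiently small $\alpha$, there is a $4$-Lipschitz maximum $f$ of two affine functions for which (1)–(2) has a cycle of period two with error at least $1/7$.*

The proof is in Appendix D. By part 1, no term of Theorem 1 can be dropped. By part 2, the $\mathcal O(1/\epsilon)$ rate of [LLC25] cannot hold for all convex bodies with dimension-free constants.

## 5 Discussions

### 5.1 Plain Policy Gradient

Consider a Markov decision process with finite state and action sets $S$ and $A$, costs in $[0,1]$, discount $\zeta<1$, and initial distribution $\mu\ge\mu_{\min}>0$. Let $\mathcal Z$ be the product of simplices of policies. Let $h(\pi)$ be $(1-\zeta)$ times the expected discounted cost.

To estimate the gradient, draw independent $N_1,N_2$ with $\Pr(N_i=k)=(1-\zeta)\zeta^k$ for $k\ge0$. Follow $\pi$ for $N_1$ steps to a state $s$, and take a uniformly random action $a$. Continue with $\pi$, and let $\hat c$ be the cost incurred $N_2$ steps later. By the policy gradient theorem, $\xi=|A|\hat c\,\mathbf e_{s,a}/(1-\zeta)$ is unbiased.

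**Corollary 5.1.** *With this estimator and a suitable constant step-size, the last iterate of (1) is $\epsilon$-optimal with probability at least $1-\beta$ after $\tilde{\mathcal O}(\epsilon^{-2})$ trajectories. The hidden constant is polynomial in $|S|$, $|A|$, $1/(1-\zeta)$ and $1/\mu_{\min}$, uniformly over costs and transitions.*

*Proof.* Let $d^\pi=(1-\zeta)(I-\zeta P_\pi^\top)^{-1}\mu$ and $\psi(\pi)_{s,a}=d^\pi(s)\pi(a|s)$. This is the standard bijection onto the polytope of occupancy measures, on which the cost is linear. Its first two derivatives are polynomially bounded. Its inverse divides by $\sum_a\psi(\pi)_{s,a}\ge(1-\zeta)\mu_{\min}$, so it has a polynomial Lipschitz constant. Apply Theorem 1(1) in the affine hulls of the two polytopes. ∎

### 5.2 Stochastic versus Adversarial Losses

Against changing losses, reparameterized gradient descent meets a geometric barrier unless $\psi$ is compatible with a Hessian metric [BKP+26]. Under that condition, $V(\cdot,z^*)$ is the gradient of a Bregman divergence, and the line integral telescopes. Theorem 1 shows that stochastic optimization does not need the condition. An adversary can drive the iterates quickly around a large loop, whereas a fixed objective cannot (Lemma B.2).

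## 6 Conclusion and Limitations

Reparameterized projected gradient descent attains the $\epsilon^{-2}$ rate, up to logarithms, for non-smooth stochastic objectives under a Lipschitz Jacobian. It attains the same rate for smooth objectives under any gauge mapping.

Three limitations remain. (i) Theorem 1 assumes a bounded oracle and a continuous Jacobian. It does not subsume [FHH24], which allows bounded second moments and non-differentiable maps when $h$ is weakly convex. (ii) Theorem 2 assumes exact gradients and exact gauge subgradients. (iii) We have not optimized the logarithms or the powers of $\kappa$.

## A Related Work

**Hidden convexity.** The closest predecessor of Theorem 1 is [FHH24], which proves $\tilde{\mathcal O}(\epsilon^{-3})$ for (1) in terms of the Moreau envelope. According to [FHLW25], this translates to $\epsilon^{-6}$ for a non-smooth objective itself, and a proximal point scheme restores $\epsilon^{-3}$. Under extra assumptions on the map, [BCKP25] also obtains $\epsilon^{-3}$.

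The rate $\epsilon^{-2}$ was known in special cases. These include separable maps on boxes with a preconditioned method [CHHY25], and smooth objectives with locally near-affine maps [TPKO26, Table 49]. They also include maps for which (1) tracks mirror descent [BKP+26], following [GLH22]. For policy gradient, general analyses of the plain method give $\epsilon^{-3}$ [YGL22], and variance reduction gives $\epsilon^{-2}$ [ZNY+21].

**Gauge methods.** Other algorithms reach $\epsilon^{-2}$ with a gauge or membership oracle, by solving a convex reformulation [Ren16, Gri18, Mha22]. Theorem 2 does not improve their oracle complexity. It establishes that rate for the non-convex iteration of [LLC25]. The smoothing in [LLC25, App. B.3.2] changes the map, and makes its smoothness constant depend on the accuracy.

**Borrowed techniques.** Lemma B.1 is the borderline case of Young's estimate [You36], in the style of the sewing lemma [Gub04]. The suffix averages in Lemma B.2 come from [SZ13]; see [HLPR19] for the high-probability convex theory. The envelope inequality (13) adapts [DD19], and Theorem 3(2) adapts the hard instance of [NY83].

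## B Proof of Theorem 1

### B.1 Preliminaries

Run one extra step, so that $z_{T+1}$ is defined. Write $h_k=h(z_k)$, $e_k=h_k-f^*$ and $\Delta_k=z_{k+1}-z_k$. Then $\|\Delta_k\|\le\alpha G$, and $e_k\le GD$ by Lemma 4.1. Put

$$M=\frac{3\kappa_2\,\omega(\alpha G)}{\kappa_1^2\,\alpha G},\qquad\Lambda=1+MD.$$

By Lemma 4.1(3) and the concavity of $\omega$, whenever $z,z'$ are within distance $R$ of $y$,

$$\|W(z,y)-W(z',y)\|\le MR\max\{\|z-z'\|,\alpha G\}.\tag{3}$$

**One step.** The vector $\mathbf n_k=-\alpha\xi_k-\Delta_k$ is an outward normal at $z_{k+1}$, of length at most $\alpha G$. Lemma 4.1(2) gives

$$-\langle\mathbf n_k,V(z_k,y)\rangle\le\alpha G\,\|V(z_{k+1},y)-V(z_k,y)\|.$$

Let $p=t-j$, and suppose $z_j,\dots,z_t$ are within distance $R$ of $y$. Summing Lemma 4.1(1) and using (3), we get

$$\alpha\sum_{k=j}^{t-1}\big(h_k-h(y)\big)\le-\sum_{k=j}^{t-1}\langle V(z_k,y),\Delta_k\rangle+(1+MR)\alpha^2G^2p+N_{j,t}(y),\tag{4}$$

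where $N_{j,t}(y)=\alpha\sum_{k=j}^{t-1}\langle\bar\xi_k-\xi_k,V(z_k,y)\rangle$.

**The noise.** Fix $j<t$, $y\in\{z_j,z^*\}$ and $\lambda>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-e^{-\ell}$,

$$N_{j,t}(y)\le\frac\lambda2\alpha^2G^2\sum_{k=j}^{t-1}\|V(z_k,y)\|^2+\frac\ell\lambda .$$

For $y=z_j$ take $\lambda=1/(200\ell\alpha^2G^2p)$. For $y=z^*$ use $\|V\|\le D$ and optimize $\lambda$. This gives

$$N_{j,t}(z_j)\le\frac{\max_{j\le k<t}\|V(z_k,z_j)\|^2}{400\ell}+200\ell^2\alpha^2G^2p,\qquad N_{j,t}(z^*)\le\alpha GD\sqrt{2p\ell}.\tag{5}$$

By a union bound, (5) holds for all $0\le j<t\le T+1$ with probability at least $1-\beta$. The rest of the proof is deterministic on this event. Note that $\ell\ge\lceil\log_2(T+1)\rceil$ and $\ell\ge1+\log T$.

### B.2 Line Integrals along Diffusive Paths

**Lemma B.1.** *Suppose that $\|z_b-z_a\|^2\le H(b-a)$ and $\|F_b-F_a\|^2\le B^2H(b-a)$ for all $j\le a\le b\le t$. Then, with $p=t-j\ge1$,*

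$$\Big|\sum_{k=j}^{t-1}\langle F_k-F_j,\Delta_k\rangle\Big|\le\tfrac12BHp\lceil\log_2p\rceil .$$

*Proof.* Call the sum $I(j,t)$. It vanishes when $p=1$. Otherwise, with $i=j+\lceil p/2\rceil$,

$$I(j,t)=I(j,i)+I(i,t)+\langle F_i-F_j,z_t-z_i\rangle .$$

The last term has absolute value at most $BH\sqrt{(i-j)(t-i)}\le BHp/2$. The claim follows by induction on $p$. ∎

### B.3 A Trajectory without Progress Is Diffusive

**Lemma B.2.** *Let $\delta\ge1600\alpha G^2\ell^3$, and let $m\ge1$ be an integer with $M\ell\sqrt{\alpha\delta m}\le1/170$. Let $i\le t\le\min\{i+m,T+1\}$, and suppose $h_k\ge h_i-\delta$ for $i\le k<t$. Then:*

- *(a) $\|z_k-z_j\|^2\le6\alpha\delta(k-j)$ for $i\le j\le k\le t$;*
- *(b) $h_k\le h_i+\delta$ for $i\le k<t$.*

*Proof.* We use induction on $t$. The case $t=i$ is trivial. Assume both claims for $t-1$. Since $\|\Delta_{t-1}\|^2\le\alpha\delta$, claim (a) already holds for $t$ with $12$ in place of $6$.

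Fix $i\le j<t$, and put $p=t-j$ and $R=\sqrt{12\alpha\delta p}$. The points $z_j,\dots,z_t$ are within distance $R$ of $z_j$, and

$$MR\le\frac{\sqrt{12}}{170\,\ell}\sqrt{p/m}\le1 .$$

In particular, (3) gives $\|V(z_k,z_j)\|\le2R$.

Apply (4) with $y=z_j$, splitting $V(z_k,z_j)$ into $z_k-z_j$ and $W(z_k,z_j)$. The first part telescopes:

$$\sum_{k=j}^{t-1}\langle z_k-z_j,\Delta_k\rangle\ge\tfrac12\|z_t-z_j\|^2-\tfrac12\alpha^2G^2p .$$

For the second part, (3) lets us apply Lemma B.1 with $F_k=W(z_k,z_j)$, $H=12\alpha\delta$ and $B=MR$. As $F_j=0$, its contribution is at most

$$6\ell MR\,\alpha\delta p\le\tfrac18\sqrt{p/m}\;\alpha\delta p.$$

By (5), the noise and the terms in $\alpha^2G^2$ add up to at most

$$\frac{48\alpha\delta p}{400\ell}+203\ell^2\alpha^2G^2p\le\frac{\alpha\delta p}{4\ell}.$$

Therefore

$$\alpha\sum_{k=j}^{t-1}(h_k-h_j)+\tfrac12\|z_t-z_j\|^2\le\alpha\delta p\,\eta_p,\qquad\eta_p:=\frac1{4\ell}+\frac18\sqrt{\frac pm}.\tag{6}$$

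If $j\le t-2$, the induction hypothesis gives $h_j-h_k\le2\delta$ for every $k$ in the sum. If $j=t-1$, the sum is zero. In both cases, (6) proves (a).

For (b), let $A_j$ be the mean of $h_j,\dots,h_{t-1}$. By (6), $A_j-h_j\le\delta\eta_p$. For $p\ge2$ we also have $A_{j+1}-A_j=(A_j-h_j)/(p-1)$. Since $h_{t-1}=A_{t-1}$, summing gives

$$h_{t-1}-h_i\le\delta\Big(\eta_{t-i}+\sum_{p=2}^{t-i}\frac{\eta_p}{p-1}\Big)\le\delta\Big(\frac38+\frac14+\frac38\Big)=\delta .$$

Here we used $\sum1/(p-1)\le\ell$ and $\sum\sqrt p/(p-1)\le3\sqrt m$. ∎

### B.4 Progress Must Occur

Set

$$\theta=\frac1{3000\Lambda\ell},\qquad\epsilon=\max\Big\{\frac{1600\alpha G^2\ell^3}{\theta},\frac{200D^2}{\alpha T}\Big\}.$$

For $i\le T$ with $e_i\ge\epsilon$, put $\delta=\theta e_i$ and $m_i=\lceil100\theta D^2/(\alpha e_i)\rceil$. The quantity inside the ceiling is at least $160000\,\ell^3G^2D^2/e_i^2\ge1$. Hence $m_i\le200\theta D^2/(\alpha e_i)$, and

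$$M\ell\sqrt{\alpha\delta m_i}\le\sqrt{200}\,MD\ell\theta\le1/170.$$

So $\delta$ and $m=m_i$ are admissible in Lemma B.2.

**Lemma B.3.** *If $e_i\ge\epsilon$ and $i+m_i\le T+1$, then $e_k<(1-\theta)e_i$ for some $i<k<i+m_i$.*

*Proof.* Suppose not, and write $m=m_i$. Then Lemma B.2(a) holds up to time $i+m$. Apply (4) with $y=z^*$ and $R=D$. Bound the line integral by Lemma B.1, with $F_k=V(z_k,z^*)$, $H=6\alpha\delta$ and $B=\Lambda$. Together with (5), this yields

$$\alpha m(1-\theta)e_i\le D\sqrt{6\alpha\delta m}+3\Lambda\ell\alpha\delta m+\Lambda\alpha^2G^2m+\alpha GD\sqrt{2m\ell}.$$

After division by $\alpha me_i$, the four terms on the right are at most $\sqrt{0.06}$, $0.001$, $0.001$ and $0.01$. Their sum is less than $1-\theta$, a contradiction. ∎

### B.5 Conclusion of the Proof

Define checkpoints in $\{0,\dots,T\}$, starting from $0$. A checkpoint $i$ with $e_i<\epsilon$ is followed by $i+1$. One with $e_i\ge\epsilon$ is followed by the first $k>i$ with $e_k<(1-\theta)e_i$, if such a $k\le T$ exists.

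Suppose all checkpoints have $e_i\ge\epsilon$. Their errors decrease geometrically, so Lemma B.3 gives

$$T+1\le\sum_{\text{checkpoints }i}m_i\le\frac{200\theta D^2}{\alpha\epsilon}\sum_{k\ge0}(1-\theta)^k\le T,$$

which is impossible. So some checkpoint has error below $\epsilon$.

By Lemma 4.1(1) and (3), one step raises $h$ by at most $G\|V(z_{k+1},z_k)\|\le\Lambda\alpha G^2\le\epsilon$. Hence all later checkpoints have error at most $2\epsilon$.

Let $i$ be the last checkpoint. If $i=T$, then $e_T\le2\epsilon$. If $i<T$, then $e_i\ge\epsilon$, and $T+1<i+m_i$ by Lemma B.3. Lemma B.2(b) then gives $e_T\le(1+\theta)e_i\le3\epsilon$.

Finally, $\Lambda\alpha G^2=\alpha G^2+3\kappa_2\kappa_1^{-2}GD\,\omega(\alpha G)$, so $e_T\le3\epsilon$ is the stated bound. Parts 1 and 2 follow by substitution. ∎

## C Proof of Theorem 2

Rescale $x$, $f$ and $\alpha$ so that $r_o=1$ and $\Gamma=1$. This leaves the iterates $z_t$ unchanged. Then $f$ is $1$-smooth, $\|s\|\le1$ on $\mathcal K$, $1/\kappa\le\rho\le1$ and $\|g\|\le\kappa$. The maps $\psi$ and $\psi^{-1}$ are $3\kappa$- and $2\kappa$-Lipschitz. With $s^\circ=\nabla f(0)$, the initial point is $x_0=-s^\circ/\kappa\in\mathcal K$.

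By (2), $\xi=\rho s-\sigma(\rho g-u)$, where $\rho g-u$ is the projection of $\rho g$ onto $u^\perp$. Also $s=\xi^\perp/\rho+\sigma g$. Hence

$$\|\xi\|\le2\kappa\|s\|,\qquad\|s\|\le\kappa(\|\xi^\perp\|+|\sigma|).\tag{7}$$

We may assume $\nabla f(x_0)\neq0$, since otherwise the method stays at an optimum. Section C.3 then shows that $z$ and $s$ never vanish along the trajectory.

A superscript $+$ refers to the next iterate, and $e=f(x)-f^*$. Put $\theta=1/(36\kappa^3)$. We first choose $\lambda\le1$ small in terms of $\kappa$, and then require $\alpha\le1$ to be small in terms of $\kappa$ and $\lambda$. The constants $C_1,C_2,C_3$ do not depend on $\lambda$ or $\alpha$, while $C$ may depend on $\lambda$. All of these constants, and the reciprocals of all thresholds, are polynomial in $\kappa$.

### C.1 Regret Is Controlled by Inward Motion

Let $d=\min\{-\alpha\sigma,1-r\}$. We claim that

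$$z^+-z=du-\alpha\xi^\perp+E,\qquad\|E\|\le2\alpha^2\|\xi\|^2.\tag{8}$$

To see this, put $N=\max\{1,\|z-\alpha\xi\|\}$ and $N'=\max\{1,r-\alpha\sigma\}$. Then

$$z^+=\frac{(r-\alpha\sigma)u-\alpha\xi^\perp}{N},\qquad r+d=\frac{r-\alpha\sigma}{N'}.$$

Now (8) follows from $|r-\alpha\sigma|\le N'$, $\;0\le N-N'\le\alpha^2\|\xi\|^2/2$ and $N-1\le\alpha\|\xi\|$.

We have $d\le r^+-r$, $\;d_-=\alpha\sigma_+$ and $\alpha(1-r)\sigma_-\le d_+$. The first two facts give $\sum|d|\le1+2\alpha\sum\sigma_+$, where all sums run over $t<T$.

Multiply Lemma 4.2 at $y=x^*$ by $\alpha\rho$, and substitute (8) for $\alpha\xi^\perp$. The terms $\langle z^+-z,x^*\rangle$ telescope, so

$$\frac\alpha\kappa\sum e\le2+2\sum|d|+\sum\|E\|+2\kappa\alpha\sum\sigma_+ .$$

Therefore

$$\alpha\sum e\le C\Big(1+\alpha^2T+\alpha\sum\sigma_+\Big).\tag{9}$$

### C.2 A Potential Function

Define

$$h_\lambda(z)=\min_{y\in\mathcal B}\Big\{h(y)+\frac{\|y-z\|^2}{2\lambda}\Big\},\qquad q=h-h_\lambda .$$

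Call $z$ *free* if $\sigma\ge-2\theta\|s\|$ or $r\le1/2$. With $c_0=1/(160\kappa^4)$,

$$0\le q\le5\kappa^2\lambda\|s\|^2\ \text{ everywhere},\qquad q\ge c_0\lambda\|s\|^2\ \text{ at free points}.\tag{10}$$

The upper bound follows from $h(y)\ge h(z)-3\kappa\|s\|\|y-z\|$.

For the lower bound, take $v=-s/(\kappa\|s\|)$ if $\sigma\ge-2\theta\|s\|$, and $v=x-s/(2\kappa\|s\|)$ otherwise. In both cases $v\in\mathcal K$, $\|v-x\|\le2$ and $\langle s,v-x\rangle\le-\|s\|/(2\kappa)$. Testing $y=\psi^{-1}(x+\tau(v-x))$ gives

$$q\ge\frac{\tau\|s\|}{2\kappa}-\frac{10\kappa^2\tau^2}{\lambda}.$$

Now take $\tau=\lambda\|s\|/(40\kappa^3)$.

Let $\chi$ be the function of $\sigma/\|s\|$ that equals $1$ below $-\theta$, equals $0$ above $\theta$, and is affine in between. Our potential is

$$\Phi=(1-\chi)h+\chi h_\lambda=h-\chi q .$$

**Lemma C.1.** *Suppose $s\ne0$ and $r\ge\theta\|s^\circ\|/8$. Then $z^+\ne0$, $s^+\neq0$, and*

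$$\Phi^+-\Phi\le\begin{cases}-c_0\alpha\|s\|^2/8&\text{if }z\text{ is free},\\[2pt] 2\kappa^2\alpha^2\|s\|^2/\lambda&\text{otherwise.}\end{cases}$$

*Proof.* The hypothesis gives $\|s\|\le\|s^\circ\|+r\le9r/\theta$.

*Expansion of $h$.* Let $b(w)=\gamma(z+w)-\gamma(z)-\langle g,w\rangle$, so that $0\le b(w)\le2\kappa\|w\|$. We claim that for all $w$,

$$\big|h(z+w)-h(z)-\langle\xi,w\rangle+\rho\sigma\,b(w)\big|\le C_1\|w\|^2.\tag{11}$$

Linearizing $f$ at $x$ costs at most $\frac92\kappa^2\|w\|^2$. It remains to expand

$$\langle s,\psi(z+w)\rangle=\frac{\|z+w\|\,\langle s,z+w\rangle}{\gamma(z+w)}.$$

View this as a smooth function of its three factors. At $w=0$, its partial derivatives are $\sigma$, $\rho$ and $-\rho\sigma$. The factors change by $\langle u,w\rangle+\mathcal O(\|w\|^2/r)$, by $\langle s,w\rangle$, and by $\langle g,w\rangle+b(w)$.

For $\|w\|\le r/2$, the denominator is at least $r/2$, so the Taylor remainder is at most $\operatorname{poly}(\kappa)\|s\|\|w\|^2/r$. For $\|w\|>r/2$ the same bound holds, because every increment is at most $\operatorname{poly}(\kappa)\|s\|\|w\|$. This proves (11).

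*Descent of $h$ when $\sigma\ge-\theta\|s\|$.* Let $w=z^+-z$. If $\sigma\ge0$, then $du-\alpha\xi^\perp=-\alpha\xi$. If $-\theta\|s\|\le\sigma<0$, then $\|\xi^\perp\|\ge\|s\|/(2\kappa)$ by (7). In either case, (7) and (8) give $\|w\|\ge\alpha\|s\|/(4\kappa)$ for small $\alpha$.

The projection satisfies $\langle\xi,w\rangle\le-\|w\|^2/\alpha$. So (11) gives

$$h^+-h\le-\frac{\|w\|^2}{\alpha}+2\kappa\theta\|s\|\|w\|+C_1\|w\|^2\le-\frac{\|w\|^2}{2\alpha}\le-\frac{c_0}{4}\alpha\|s\|^2.\tag{12}$$

*Descent of $h_\lambda$.* Let $y$ attain the minimum in $h_\lambda(z)$, and now put $w=y-z$. By (11), for $\lambda\le1/(4C_1)$,

$$\langle\xi,w\rangle\le-q-\frac{\|w\|^2}{4\lambda}+2\kappa\sigma_+\|w\|\le-q+4\kappa^2\lambda\sigma_+^2 .$$

Since $\|y-z^+\|\le\|w+\alpha\xi\|$, testing $y$ in $h_\lambda(z^+)$ gives

$$h_\lambda^+-h_\lambda\le-\frac\alpha\lambda q+4\kappa^2\alpha\sigma_+^2+\frac{2\kappa^2\alpha^2}{\lambda}\|s\|^2.\tag{13}$$

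Note that $4\kappa^2\theta^2\le c_0/2$. So at a free point with $\sigma\le\theta\|s\|$, (10) makes the right side at most $-c_0\alpha\|s\|^2/4$ for small $\alpha$.

*Interpolation.* We have $\|z^+-z\|\le2\kappa\alpha\|s\|\le18\kappa\alpha r/\theta$ and $\|s^+-s\|\le6\kappa^2\alpha\|s\|$. For small $\alpha$, the vectors $z^+$ and $s^+$ are therefore non-zero. Each of $u$, $\rho$, $s/\|s\|$, $\sigma/\|s\|$ and $\chi$ changes by at most $C_2\alpha$. Now

$$\Phi^+-\Phi=(1-\chi)(h^+-h)+\chi(h_\lambda^+-h_\lambda)+(\chi-\chi^+)q^+ .$$

At a free point, (12) and (13) bound the first two terms together by $-c_0\alpha\|s\|^2/4$. By (10), the third is at most $C_3\alpha\lambda\|s\|^2$, which is at most $c_0\alpha\|s\|^2/8$ for small $\lambda$.

At any other point, $\sigma<-2\theta\|s\|$. Then $\chi=\chi^+=1$ for small $\alpha$, and (13) gives the claim. ∎

### C.3 The Iterates Avoid the Origin

We show by induction that every iterate satisfies

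$$\Phi\le f(0)-\theta\|s^\circ\|^2/4.\tag{14}$$

This holds initially, since $\Phi\le f(x_0)\le f(0)-\|s^\circ\|^2/(2\kappa)$.

Inequality (14) implies $r\ge\theta\|s^\circ\|/8$. Indeed, otherwise $h>f(0)-\theta\|s^\circ\|^2/8$ and $\|s\|\le2\|s^\circ\|$. For small $\lambda$, (10) then gives $q\le\theta\|s^\circ\|^2/8$, contradicting (14). Thus Lemma C.1 applies.

At a free point, $\Phi$ decreases. At any other point, $-\langle s,x\rangle=-r\sigma\ge\theta\|s\|\ge\theta\|s\|^2$. Smoothness and convexity then give

$$f(0)-f(x)\ge-\langle s,x\rangle+\tfrac12\|s-s^\circ\|^2\ge\tfrac\theta2\|s\|^2+\tfrac\theta4\|s^\circ\|^2 .$$

For small $\alpha$, Lemma C.1 gives $\Phi^+\le f(x)+\theta\|s\|^2/2$. So (14) persists in both cases.

### C.4 Bounding the Inward Motion

Let $s^*=\nabla f(x^*)$ and $\eta=\|s^*\|^2+1/T$. Smoothness, convexity and the optimality of $x^*$ give $\|s-s^*\|^2\le2e$. Hence $\|s\|^2\le4(e+\eta)$.

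Put $P=\Phi-f^*+\eta$. For small $\lambda$, (10) shows that $(e+\eta)/2\le P\le e+\eta$. Also $P\ge1/T$ always, and $P\le3$ initially. Summing $\log P^+-\log P\le(P^+-P)/P$ and using Lemma C.1, we obtain

$$\alpha\sum_{\text{free}}\frac{\|s\|^2}{e+\eta}\le C\big(\log(3T)+\alpha^2T\big).\tag{15}$$

If $\sigma>0$, the point is free, so $e\ge q\ge c_0\lambda\|s\|^2$. Then $\|s^*\|^2\le2\|s\|^2+4e\le Ce$, and so $e+\eta\le C(e+1/T)$. For any $a>0$, such a point satisfies

$$\sigma_+\le\|s\|\le aC\Big(e+\frac1T\Big)+\frac{\|s\|^2}{4a(e+\eta)}.$$

Sum this over the points with $\sigma>0$, use (15), and insert the result into (9). Choose $a$ so that the multiple of $\alpha\sum e$ on the right is at most one half. We obtain

$$\alpha\sum e\le C\big(\log(3T)+\alpha^2T\big).$$

Undoing the rescaling proves the bound. The statement about the average follows from convexity. ∎

## D Proof of Theorem 3

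Superscripts denote coordinates, and $\mathbf e_i$ are the basis vectors.

**Part 1.** It suffices to force the term $1/(\alpha T)$ and the term $\alpha+\omega(\alpha)$ separately, and then take the worse instance.

For the first term, let $\psi$ be the identity, $z_0=0$, and $f(x)=\mu x^{(1)}$ with $\mu=\min\{1,1/(2\alpha T)\}$. The iterates move by at most $1/2$, so their error is at least $\mu/2$.

For the second term, suppose first that $\alpha>1/4$. Take the identity map, $f(x)=|x^{(1)}|$ and $z_0=\min\{\alpha/2,1\}\mathbf e_1$. The iterates alternate between $\pm z_0$, with error at least $1/8$.

Now let $\alpha\le1/4$. Fix a smooth cutoff $\phi$, supported in the open unit disc and equal to $1$ on $\mathcal B(0,1/2)$. Define

$$v(\tau)=c_1\int_0^{\tau_+}\omega,\qquad\psi(z)=z-\phi(z)\,v(z^{(1)})\,\mathbf e_2 .$$

The modulus $\omega$ is subadditive, and $\tau\omega(1)\le2\omega(\tau)$ for $0\le\tau\le2$. So for a small absolute constant $c_1\le1$, the Jacobian has modulus $\omega$ and satisfies $\|J-I\|\le1/2$. The map $\psi$ sends each vertical chord of the disc onto itself, so $\mathcal K$ is the disc.

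Take $f(x)=|x^{(2)}-x^{(1)}|-\mu x^{(1)}$ with $\mu=v'(\alpha/2)/2$, and let

$$a=\alpha\big(-\tfrac12-\mu,\ \tfrac12\big),\qquad b=\alpha\big(\tfrac12,\ -\tfrac12\big).$$

Near these points, $h(z)=|z^{(2)}-z^{(1)}-v(z^{(1)})|-\mu z^{(1)}$. Hence

$$\nabla h(a)=(-1-\mu,\,1)=-\nabla h(b),$$

and (1) alternates between $a$ and $b$. Both values of $h$ are at least $\alpha/2$, while $f^*\le f(\frac12,\frac12)=-\mu/2\le-c_1\omega(\alpha)/8$.

**Part 2.** Let $N=T+1$, $f(x)=-x^{(0)}$, and

$$\mathcal K=\{x\in\mathbb R^{N+1}:\ \|x\|\le2,\ \ x^{(0)}+x^{(i)}\le1\ \text{ for }1\le i\le N\}.$$

We may take $r_i=1/\sqrt2$ and $r_o=2$. The gauge is $\gamma(x)=\max\{\|x\|/2,\ \max_i(x^{(0)}+x^{(i)})\}$.

Let $E_k=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_k)$. Breaking ties by the smallest index gives a subgradient in $E_{k+1}$ at every point of $E_k$. Hence $x_t\in E_t$ for all $t\le T$. A feasible point of $E_T$ has $x^{(N)}=0$, so $f\ge-1$ there. On the other hand, the point

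$$\mathbf e_0+\frac{1}{2\sqrt N}\Big(\mathbf e_0-\sum_{i=1}^N\mathbf e_i\Big)$$

is feasible and has value $-1-1/(2\sqrt N)$.

**Part 3.** Let $p=(0,\frac12)$, $\;a=p+\alpha(-1,\frac12)$ and $b=p+\alpha(1,-\frac12)$. The gauge mapping is differentiable at $a$ and $b$, and

$$\psi(p+w)=p+\big(w^{(1)},\ w^{(2)}-|w^{(1)}|\big)+\mathcal O(\|w\|^2).$$

Define $s_a$ and $s_b$ by $J(a)^\top s_a=(-2,1)=-J(b)^\top s_b$. By (2), $s_a\to(-3,1)$ and $s_b\to(1,-1)$ as $\alpha\to0$. Put

$$f(x)=\max\{\langle s_a,x-p\rangle,\ \langle s_b,x-p\rangle\}.$$

Up to $o(\alpha)$, the two pieces equal $\frac52\alpha$ and $-\frac12\alpha$ at $\psi(a)$. At $\psi(b)$ they equal $-\frac92\alpha$ and $\frac52\alpha$. For small $\alpha$, the gradient of $f$ is therefore $s_a$ at $\psi(a)$ and $s_b$ at $\psi(b)$, and both values are positive. So the method alternates between $a$ and $b$.

The feasible point $(\frac16,\frac56)$ has value $-\frac16+o(1)$. Hence the error is at least $1/7$ for small $\alpha$. ∎
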